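# Systematic error of entropy models under arbitrary conservation laws

Claude

*Autonomous unpublished manuscript*

We consider a macrosystem whose stationary law is a product of Poisson laws restricted to the nonnegative points of a lattice coset, and compare its mean state with the solution of the corresponding entropy-linear program. For a system with $m$ cells, the two differ by at most $O(m^2)$ elementary exchanges, whatever the population, the costs and the conservation laws. If all elementary exchanges are unary, the error is zero. Otherwise the worst-case error in a cell equals the largest coefficient of an elementary exchange, up to a factor $O(m^2)$. In particular, for trips with three stops and arbitrary costs it is exponential in the number of districts. We also prove that, in a network with affine link costs, the mean route flows of the logit dynamics differ from the stochastic equilibrium by a bounded number of drivers, uniformly in the number of drivers and in the noise level.

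## 1. Introduction

Gasnikov, Gasnikova, Mendel and Chepurchenko [1] derive Wilson's entropy model of the correspondence matrix [2] from two Markov processes. In the first, residents exchange flats in pairs. In the second, agents revise their choices one at a time. In both cases the entropy-linear program appears as the centre of fluctuations of order $\sqrt N$, where $N$ is the population.

Fluctuations cancel when a city is observed for a long time. What remains is the difference between the stationary mean and the entropy solution, which we call the *systematic error*. Concentration on the scale $\sqrt N$ does not exclude a systematic error of the same order. Expansions in $1/N$ do not exclude it either, because their coefficients and remainders depend on the costs. Moreover, the paper [1] touches on several systems of conservation laws: those of unary reactions, those of flat exchanges, Wilson's fixed total travel time, and trips with several stops. We ask how large the systematic error can be, and which feature of the conservation laws determines it.

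In Section 2 we show that the error is always bounded independently of the population and the costs (Theorem 1). Up to a polynomial factor, its worst case is the size of the largest elementary exchange, unless all such exchanges are unary (Theorem 2). In Section 3 we deduce a bound for the logit dynamics with affine link costs (Theorem 3). It gives a form of the Bar-Gera hypothesis for a finite population.

For the *most probable* state, bounds of this kind are classical. They are the proximity theorems of Cook, Gerards, Schrijver and Tardos [3] and of Hochbaum and Shanthikumar [4]. Theorem 1 is their counterpart for the mean.

The closest results on the mean are asymptotic. Takayama, Kuriki and Takemura [5] prove that, for fixed weights, the mean and the entropy solution are asymptotically equivalent as the conserved quantities grow proportionally. The system-size expansion of chemical kinetics gives a formal first correction at fixed rate constants [6]. For tables with two margins, Duan, Lyu and Powell [7] obtain rates of convergence and a central limit theorem, assuming uniformly convergent costs. Exact formulas express the mean as a ratio of partition functions [8]. In a $2\times2$ table a cell is distributed as a sum of independent Bernoulli variables [9], so Darroch's rule [10] gives a uniform bound in that case. We know of no earlier bound for general conservation laws that is uniform in the population and the costs.

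We deal only with the stationary regime. We do not optimize the absolute constants, or the polynomial factor for any particular model.

## 2. Estimate based on elementary exchanges

Let the system have $m$ cells, and let $X_f$ be the number of agents in cell $f$. The admissible changes of state form a lattice $\Lambda\subset\mathbb Z^m$ of rank $r\ge1$, with linear span $V$. Fix an initial state $X^0\in\mathbb Z_+^m$ and weights $p_f>0$. The stationary law is

$$\mu(X)=Z^{-1}\prod_{f=1}^m\frac{p_f^{X_f}}{X_f!},\qquad X\in\Omega=(X^0+\Lambda)\cap\mathbb Z^m_+, \tag{1}$$

and $\mu=0$ outside $\Omega$. The entropy model predicts the state

$$x^*=\arg\min\Big\{\sum_f\Big(x_f\ln\frac{x_f}{p_f}-x_f\Big):\ x\in(X^0+V)\cap\mathbb R^m_+\Big\}. \tag{2}$$

The functional is coercive and strictly convex, so $x^*$ exists and is unique. In the exchange model of [1], the cells are pairs of districts, $p_{ij}=e^{-\beta T_{ij}}$, and $\Lambda$ consists of the integer matrices with zero row and column sums.

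A nonzero vector $g\in\Lambda$ is an *elementary exchange*, or *circuit*, if its support is inclusion-minimal among the nonzero vectors of $V$ and $g\notin k\Lambda$ for every integer $k\ge2$. Let $\mathcal C$ be the set of circuits. A circuit is determined up to sign by the vanishing of some $r-1$ coordinates, so $|\mathcal C|\le2\binom m{r-1}\le2^m$. For $u\in V$ put

$$\|u\|_{\mathcal C}=\min\Big\{\sum_{g\in\mathcal C}\alpha_g:\ u=\sum_{g\in\mathcal C}\alpha_gg,\ \alpha_g\ge0\Big\},\qquad \alpha(u)=\max\Big\{0,\ \max_{g\in\mathcal C}\ \min_{f:\,g_f\ne0}\frac{u_f}{g_f}\Big\}.$$

The norm $\|u\|_{\mathcal C}$ counts the elementary exchanges, possibly fractional, needed to produce $u$.

We use the conformal decomposition theorem [11]: every $u\in V$ is a positive combination of at most $r$ circuits $g$, each satisfying $g_fu_f>0$ whenever $g_f\ne0$. Every coefficient in this combination is at most $\alpha(u)$. Hence

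$$\|u\|_{\mathcal C}\le r\,\alpha(u). \tag{3}$$

**Theorem 1.** *There is an absolute constant $C_0$ such that, for all $\Lambda$, $X^0$ and $p$, the mean of the law (1) and the solution of (2) satisfy*

$$\|\mathbb EX-x^*\|_{\mathcal C}\le C_0\,r\,\big(r+\ln|\mathcal C|\big)\le2C_0m^2 .$$

The proof separates the directions in which the lattice is fine, relative to the local fluctuations, from the remaining directions. Along the fine directions, summation by parts shows that the fluctuations cancel. In the remaining directions the system can make only a few exchanges. The separation depends on the state, so we make it at a random threshold.

Several devices are borrowed. The distinction between fine and coarse lattices is familiar from discrete Gaussian measures [12], and random thresholds from metric partitions [13]. The summation by parts is of Stein–Chen type [14]. The use of (3) follows [3, 4].

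**Proof.** Throughout, $C$ denotes absolute constants.

Delete the coordinates that vanish on the whole feasible set of (2), and pass to the sublattice on which they vanish. Its circuits are circuits of $\Lambda$, and if its rank is zero there is nothing to prove. The feasible set now has a positive point, so $x^*>0$ and $\ln(x^*/p)\perp V$. Replacing $p$ by $x^*$ does not change $\mu$. We therefore assume $p=x^*$ and write $x$ for this vector.

Put $D=8r+\ln|\mathcal C|$ and

$$|v|_X^2=\sum_f\frac{v_f^2}{X_f},\qquad \ell_X(v)=\sum_fv_f\ln\frac{X_f}{x_f}.$$

The sums run over the support of $v$, and $|v|_X=\infty$ if $X$ has a zero there. For an integer vector $v$ of finite norm,

$$|v_f|\le|v|_X^2\,X_f. \tag{4}$$

Let $X\in\Omega$ and $v\in\Lambda$, with $X-v$ positive on the support of $v$. Comparing the factorials term by term gives

$$\ln\frac{\mu(X-v)}{\mu(X)}\ge\ell_{X-v}(v). \tag{5}$$

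Since $|\ln(1-s)|\le2|s|$ for $|s|\le1/2$, it follows that

$$\ln\frac{\mu(X-v)}{\mu(X)}\ge\ell_X(v)-2|v|_X^2\qquad\text{if }|v_f|\le X_f/2\text{ for all }f. \tag{6}$$

*Step 1. A maximal inequality.* Define

$$B_X=\{v\in V:\ |v|_X^2\le D,\ |v_f|\le X_f/8\text{ for all }f\},$$

$$\gamma(X)=\max_{v\in\Lambda\cap B_X}\ell_X(v),\qquad \rho(X)=e^{\gamma(X)/D}\ge1 .$$

We claim that

$$\mathbb E\rho^8\le C. \tag{7}$$

Let $\nu(X)=|\Lambda\cap B_X|$, and let $v^*$ attain the maximum. By symmetry, at least half of the vectors $u\in\Lambda\cap B_X$ satisfy $\ell_X(u)\ge0$. Applying (6) to the vectors $v^*+u\in2B_X$, we get

$$\sum_{Y\in X+2B_X}\mu(Y)\ge\tfrac12\,\nu(X)\,\mu(X)\,e^{\gamma(X)-8D}.$$

Consequently

$$\mathbb Ee^{\gamma}\le2e^{8D}\sum_{Y\in\Omega}\mu(Y)\sum_{X\in\Omega:\ Y\in X+2B_X}\frac1{\nu(X)}.$$

In the inner sum $\frac34X\le Y\le\frac54X$. Therefore $X-Y\in\frac83B_Y$ and $\frac45B_Y\subset B_X$.

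For a symmetric compact convex set $B\subset V$, the usual volume argument covers $sB$ by at most $(4s+1)^r$ translates of $\frac12B$. Each translate contains at most $|\Lambda\cap B|$ lattice points. Taking $B=\frac45B_Y$ and $s=\frac{10}3$, we find that the inner sum is at most $15^r$. Thus $\mathbb Ee^\gamma\le e^{9D}$. Since $D\ge8$, Jensen's inequality gives (7).

*Step 2. The fine directions.* Let $U$ be uniform on $[0,1]$ and independent of $X$, and put

$$t=\frac{e^{-U}}{16D}\in\Big[\frac1{48D},\frac1{16D}\Big],\qquad H(X,t)=\operatorname{span}\{v\in\Lambda:\ |v|_X^2\le t\}.$$

For fixed $X\in\Omega$ and a subspace $H$, let $\chi(X,H)$ be the probability that $H(X,t)=H$. Set $\chi=0$ for $X\notin\Omega$. Inside expectations, $H$ stands for $H(X,t)$.

For fixed $X$ the subspaces $H(X,t)$ are nested, so there are at most $r+1$ of them. Hence

$$\mathbb E\big[1/\chi(X,H)\mid X\big]\le r+1. \tag{8}$$

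We also have

$$\chi(X-g,H)\ge\chi(X,H)-4|g|_X^2\qquad(X\in\Omega,\ g\in\Lambda). \tag{9}$$

To see this, put $\delta=|g|_X^2$. We may assume $\delta<1/4$. By (4), $e^{-2\delta}X\le X-g\le e^{2\delta}X$, so

$$H(X,te^{-2\delta})\subset H(X-g,t)\subset H(X,te^{2\delta}).$$

The real numbers $\ln t$ for which $H(X,t)=H$ form an interval. After removing length $2\delta$ at each end, we also have $H(X-g,t)=H$. This proves (9).

Let $S$ be the set of coordinates that do not vanish identically on $H$. If $\chi(X,H)>0$, then

$$X_f\ge16D\ \text{ for }f\in S,\qquad |g|_X^2>\frac1{48D}\ \text{ for }g\in\Lambda\setminus H. \tag{10}$$

Let $z$ minimize the functional in (2) over $(X+H)\cap\mathbb R_+^m$. This point depends only on the affine subspace $X+H$. It equals $X$ outside $S$, it is positive on $S$, and $\ell_z=0$ on $H$.

*Step 3. The distance from $X$ to $z$.* Let $\chi(X,H)>0$. We first show that

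$$|\ell_X(w)|\le4\gamma\,|w|_X/\sqrt D\qquad(w\in H). \tag{11}$$

By (10), every $w\in H$ satisfies

$$|w_f|\le|w|_X\sqrt{X_f}\le\frac{|w|_X}{4\sqrt D}X_f. \tag{12}$$

Normalize $w$ so that $|w|_X=\sqrt D/4$. Then $|w_f|\le X_f/16$. Expand $w$ in a basis of $H$ made of lattice vectors of squared norm at most $1/(16D)$, and round each coefficient up or down. By the triangle inequality and (4), every resulting lattice vector $v$ satisfies

$$|v-w|_X\le\frac r{4\sqrt D}\le\frac{\sqrt D}4,\qquad|v_f-w_f|\le\frac{rX_f}{16D}\le\frac{X_f}{16}.$$

So $v\in B_X$. Since $w$ is a convex combination of these vectors, $|\ell_X(w)|\le\gamma$. This is (11).

From now on let $w=X-z$. Put $\theta=|w|_X/(4\sqrt D)$ and

$$J=\sum_{f\in S}w_f\ln\frac{X_f}{z_f}=\ell_X(w).$$

All terms of $J$ are nonnegative, and (11) gives $J\le16\gamma\theta$. If $\theta>0$, then (12) and the concavity of the logarithm give

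$$\Big|\ln\frac{z_f}{X_f}\Big|\ge\ln\Big(1+\frac{|w_f|}{X_f}\Big)\ge\frac{|w_f|}{X_f}\cdot\frac{\ln(1+\theta)}\theta .$$

Hence $J\ge16D\theta\ln(1+\theta)$, and so $1+\theta\le\rho$. The last inequality also holds when $\theta=0$. Using $\gamma\le D\rho$, we obtain

$$z\le\rho X,\qquad|w|_X^2\le16D\rho^2,\qquad J\le16D\rho^2,\qquad \ell_X(g)^2\le16D\rho^2|g|_X^2\quad(g\in H). \tag{13}$$

*Step 4. The distance from $z$ to $x$.* We prove that

$$\mathbb E\,\alpha(z-x)\le CD. \tag{14}$$

Put

$$\xi(X)=\ln\Big(1+\sum_{g\in\mathcal C}\sum_{k\ge1}\frac1{k^2}\,\frac{\mu(X-kg)}{\mu(X)}\Big).$$

Each ratio $\mu(X-kg)/\mu(X)$ has expectation at most 1. So $\mathbb Ee^\xi\le1+2|\mathcal C|\le e^D$, and therefore $\mathbb E(D+\xi)^2\le CD^2$. By (7) and the Cauchy–Schwarz inequality, it suffices to prove the pointwise bound

$$\alpha(z-x)\le C\rho^4(D+\xi). \tag{15}$$

Let $g$ be a circuit with $(z_f-x_f)/g_f\ge\alpha>0$ on its support. If $g$ were in $H$, we would have $\ell_z(g)>0$, which is impossible. So $g\notin H$.

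Put $k=\lfloor\alpha/(2\rho)\rfloor$. We may assume $k\ge D$, since otherwise $\alpha\le2\rho(D+1)$. Let $Y=X-kg$ and $a_f=k|g_f|$. We use $\ln s\ge1-1/s$ in two cases.

- If $g_f>0$, then $\rho X_f\ge z_f\ge2\rho a_f$, so $Y_f\ge X_f/2>0$. Also $x_f\le z_f-2a_f$. With $h_f=Y_f$, we get $\ln(Y_f/x_f)\ge(a_f+w_f)/h_f$.
- If $g_f<0$, put $h_f=z_f+2a_f\le x_f$. Then $\ln(x_f/Y_f)\ge\ln(h_f/Y_f)\ge(a_f-w_f)/h_f$.

In both cases $h_f\le\rho X_f+2a_f$. Moreover,

$$\frac{a_f|w_f|}{h_f}\le\frac{a_f^2}{2h_f}+\frac{4w_f^2}{X_f},$$

where the last term is zero if $w_f=0$. This is clear if $|w_f|\le a_f/2$, and also if $|w_f|>a_f/2$ and $h_f\ge X_f/2$. In the remaining case $g_f<0$ and $w_f>X_f/2$, so the left side is at most $w_f/2\le w_f^2/X_f$.

Now (5) gives

$$\ln\frac{\mu(Y)}{\mu(X)}\ge\frac12\sum_{f:\,g_f\neq0}\frac{a_f^2}{\rho X_f+2a_f}-4|w|_X^2 .$$

If some term has $\rho X_f\le2a_f$, the sum is at least $k/4$. Otherwise it is at least $k^2|g|_X^2/(2\rho)$. By (10) and $k\ge D$, it is at least $k/(96\rho)$ in either case. Thus

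$$\xi+2\ln k\ge\frac k{192\rho}-64D\rho^2 .$$

Since $2\ln k\le2\sqrt k\le k/(384\rho)+384\rho$, we obtain $k\le C\rho^3(D+\xi)$. As $\alpha<2\rho(k+1)$, this proves (15), and hence (14).

*Step 5. Cancellation along the fine directions.* Condition on the affine subspace $X+H$, which takes countably many values, and denote the conditional expectation by $\mathbb E'$. We do not condition on $t$. Now $H$, $S$ and $z$ are fixed, and the law of $X$ on the affine subspace is proportional to $\mu(X)\chi(X,H)$. Put $u=\mathbb E'X-z\in H$. We claim that

$$\alpha(u)\le\mathbb E'\Big[56D\rho^3+\frac{8\rho}{\chi(X,H)}\Big]. \tag{16}$$

Let $g$ be a circuit with $u_f/g_f\ge\alpha>0$ on its support. That support lies in $S$.

Suppose first that $g\notin H$. Put $\bar z_f=\max(z_f,16D)$ for $f\in S$. By (10) and (13), $\bar z_f\le\rho X_f$. Also $X_f\le4\rho^2\bar z_f$, because $X_f>2z_f$ implies $X_f/4\le w_f^2/X_f\le16D\rho^2$. So for every possible $X$,

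$$|g|_{\bar z}^2\ge\frac1{48D\rho},\qquad|X-z|^2_{\bar z}\le64D\rho^4 .$$

It follows that

$$\alpha\le\frac{|u|_{\bar z}}{|g|_{\bar z}}\le\mathbb E'\frac{|X-z|_{\bar z}}{|g|_{\bar z}}\le56D\,\mathbb E'\rho^3 .$$

Suppose now that $g\in H$. Write $R=\mu(X-g)/\mu(X)$, $\delta=|g|_X^2$, $\ell=\ell_X(g)$ and $\chi=\chi(X,H)$. The shift by $g$ preserves the affine subspace, so

$$\mathbb E'\big[R\,\chi(X-g,H)/\chi\big]\le1 .$$

By (9), the expression in brackets is at least $\min(R,2)-8\delta/\chi$. Furthermore,

$$\min(R,2)\ge1+\ell-\ell^2-3\delta .$$

Indeed, the right side never exceeds $5/4$ and is negative for $\delta>1/2$. For $\delta\le1/2$, (4) and (6) give $R\ge1+\ell-2\delta$.

By (13), $\delta\le\rho|g|_z^2$. Combining these inequalities with the last bound in (13), we get

$$\mathbb E'\ell\le|g|_z^2\ \mathbb E'\big[16D\rho^3+3\rho+8\rho/\chi\big]. \tag{17}$$

Since $\ell_z(g)=0$, we have $\ell=\sum_fg_f\ln(X_f/z_f)$. The inequalities $1-1/s\le\ln s\le s-1$ give

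$$0\le\frac{w_f}{z_f}-\ln\frac{X_f}{z_f}\le\frac{w_f}{z_f}\ln\frac{X_f}{z_f}.$$

As $|g_f|/z_f\le|g|_z^2$, it follows that $\sum_fg_fw_f/z_f\le\ell+|g|_z^2J$. Taking expectations and using (13) and (17),

$$\alpha|g|_z^2\le\sum_f\frac{g_fu_f}{z_f}\le|g|_z^2\ \mathbb E'\big[32D\rho^3+3\rho+8\rho/\chi\big].$$

This proves (16).

The variable $\rho$ is a function of $X$ alone. Hence (7), (8) and (16) give

$$\mathbb E\,\alpha(u)\le56D\,\mathbb E\rho^3+8(r+1)\,\mathbb E\rho\le CD .$$

Finally, $\mathbb EX-x=\mathbb E(z-x)+\mathbb Eu$. By (3) and (14), $\|\mathbb EX-x\|_{\mathcal C}\le CrD$. ●

**Remark 1.** A complex-balanced mass-action reaction network has a product Poisson stationary law on each closed communicating class [15]. Let $\Lambda$ be generated by its reaction vectors. Whenever the class is the whole of $\Omega$, Theorem 1 applies. The bound is then independent of the volume and of the complex-balanced rate constants.

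We now show that the dependence on the circuits is correct. Call a circuit *unary* if it has the form $\pm e_f$ or $e_f-e_{f'}$, where $e_f$ are the coordinate vectors. A unary circuit adds, removes or moves one agent.

**Theorem 2.** *If all circuits of $\Lambda$ are unary, then $\mathbb EX=x^*$ for all $X^0$ and $p$. If a circuit $g$ is not unary, then for every seminorm on $\mathbb R^m$*

$$\sup_{X^0,\,p}\|\mathbb EX-x^*\|\ge0.3\,\|g\| .$$

*In particular, if $\Lambda$ has a non-unary circuit and $\kappa=\max_{g\in\mathcal C}\|g\|_\infty$, then*

$$0.3\,\kappa\le\sup_{X^0,\,p}\|\mathbb EX-x^*\|_\infty\le2C_0m^2\kappa. \tag{18}$$

**Proof.** Suppose all circuits are unary. Regard them as edges of a graph on the cells and one extra vertex, with $\pm e_f$ joining $f$ to the extra vertex. The circuits span $V$, and every integer vector in their span is an integer combination of them. So $\Omega$ is defined by fixing the number of agents in each component that does not contain the extra vertex. Then (1) is a product of multinomial and Poisson laws, and its mean solves (2).

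Now let $g$ be a non-unary circuit. Take $X^0$ supported on the support of $g$, put $p_f=\eta$ outside that support, and let $\eta\to0$. By dominated convergence, the mean tends to the mean of (1) restricted to $X^0+\mathbb Zg$.

In (2), the effect of $\eta$ is to add a penalty $\ln(1/\eta)$ per agent outside the support. By coercivity and strict convexity, $x^*$ tends to the minimizer on $X^0+\mathbb Rg$. So it suffices to treat $\Lambda=\mathbb Zg$ with $g$ of full support. After changing the sign of $g$ if necessary, one of two cases occurs.

*Some entry satisfies $g_e\ge2$.* Take $X^0_e=g_e-1$, $X^0_f=|g_f|$ for $f\ne e$, and $p=X^0-0.3g>0$. Then $x^*=p$. Every state has the form $X^0+jg$ with $j\ge0$. Hence $\mathbb EX-x^*=(\mathbb Ej+0.3)g$ with $\mathbb Ej\ge0$.

*Two entries satisfy $g_e=g_{e'}=1$.* Take $p_e=p_{e'}=1$, let all other $p_f$ equal a large integer $M$, and put $X^0=p$. Again $x^*=p$. For $j\ge0$, the state $p+(j-1)g$ has weight proportional to $(j!)^{-2}$ times a product of factors $M^sM!/(M+s)!$, where $s=(j-1)g_f$. These factors, taken to be zero if $M+s<0$, lie in $[0,1]$ and tend to 1 as $M\to\infty$. In the limit, $j$ has the classical Bessel law, and

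$$\mathbb Ej\to\frac{\sum_jj\,(j!)^{-2}}{\sum_j(j!)^{-2}}<\frac{1.591}{2.277}<0.7 .$$

Since $\mathbb EX-x^*=(\mathbb Ej-1)g$, the lower bound follows.

Unary circuits have $\|g\|_\infty=1$, so $\kappa$ is attained on a non-unary circuit. Together with Theorem 1 this gives (18). ●

**Remark 2.** For a direct sum of $r$ copies of a lattice $\mathbb Zg$ with non-unary $g$, the same examples give $\|\mathbb EX-x^*\|_{\mathcal C}\ge0.3\,r$. So the bound in Theorem 1 must grow at least linearly in $r$. We do not know whether $O(r)$ suffices.

The next statement treats the other systems of conservation laws mentioned in the introduction.

**Corollary 1.**

*(a) If $\Lambda$ is the integer kernel of a totally unimodular matrix, then $\|\mathbb EX-x^*\|_\infty\le2C_0m^2$. This includes flat exchanges and flows in a directed network with fixed node balances.*

*(b) Consider Wilson's original ensemble of $n\times n$ tables: $p\equiv1$, and both margins and the total time $\sum T_{ij}X_{ij}$ are fixed. Let the times be integers in $[0,T]$, where $T\ge2$. Then $\|\mathbb EX-x^*\|_\infty\le4C_0n^5T$. For $n\ge3$, the error exceeds $T/4$ for suitable times, nonnegative margins and total time.*

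*(c) Consider trips with three stops: $n\times n\times n$ tables, $n\ge2$, with the three one-dimensional margins fixed and arbitrary costs $T_{ijl}$. The supremum of $\|\mathbb EX-x^*\|_\infty$ over margins and costs lies between $0.3\cdot2^{n-1}$ and $2C_0n^63^{3n/2}$.*

**Proof.** For the integer kernel of a nonzero integer matrix, Cramer's rule bounds $\kappa$ by the largest absolute value of a minor. This proves (a).

(b) The matrices with zero margins that are supported inside the support of a circuit form a space of dimension 1 or 2. This space is spanned by alternating cycles with entries $0,\pm1$. So the circuit is either a cycle, or it is the primitive vector proportional to $T(c')c-T(c)c'$. Here $c$ and $c'$ are cycles, and $T(c)=\sum T_{ij}c_{ij}$. Since $|T(c)|\le nT$, we get $\kappa\le2nT$.

For the lower bound, let all margins vanish outside a $2\times3$ subtable, and on it take

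$$(T_{ij})=\begin{pmatrix}0&1&T\\0&0&0\end{pmatrix},\quad X^0=\begin{pmatrix}0&T-1&0\\T&0&1\end{pmatrix},\quad g=\begin{pmatrix}T-1&-T&1\\1-T&T&-1\end{pmatrix}.$$

The feasible set is $\{X^0+sg:\ 0\le s\le1-1/T\}$, and its only integer point is $X^0$. The derivative in $s$ of the functional in (2) is

$$(T-1)\ln\frac{(T-1)s}{T-(T-1)s}+T\ln\frac{Ts}{T-1-Ts}+\ln\frac s{1-s}.$$

It is negative for $0<s\le1/4$. So $x^*=X^0+sg$ with $s>1/4$.

(c) The constraint matrix has $3n$ rows and three ones in each column. Hadamard's inequality gives $\kappa\le3^{3n/2}$. For the lower bound put

$$g_{111}=-1,\qquad g_{nnn}=(-2)^{n-1},$$

$$g_{s,s+1,s+1}=g_{s+1,s,s+1}=g_{s+1,s+1,s}=(-2)^{s-1}\quad(1\le s<n),$$

and let all other entries be zero. All margins of $g$ vanish. On this support, the margin equations for the indices $1,2,\dots,n$ successively determine every entry from $g_{111}$. So $g$ is a circuit, $\kappa\ge2^{n-1}$, and (18) applies. ●

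## 3. Estimate in the model of equilibrium flow distribution

We turn to the second process of [1]. There are $N$ drivers and $m\ge2$ simple routes from a source to a sink, in a network with link set $E$. Let $\Theta$ be the link–route incidence matrix. Route flows $X$ produce link flows $y=\Theta X$ and route costs $G_q(X)=\sum_{e\in q}\tau_e(y_e)$.

At rate $\lambda$, each driver chooses a route anew. Route $q$ is chosen with probability

$$e^{-G_q(X)/\omega}\big/\Sigma(X),\qquad\Sigma(X)=\sum_{q'}e^{-G_{q'}(X)/\omega},$$

where $\omega>0$ is the noise level. The stochastic equilibrium is

$$x^\omega=\arg\min\Big\{\sum_{e\in E}\int_0^{(\Theta x)_e}\tau_e(s)\,ds+\omega\sum_qx_q\ln x_q:\ x\ge0,\ \sum_qx_q=N\Big\}. \tag{19}$$

Gibbs formulas for such dynamics and their large-population limits are treated in [16]. For a closely related Gibbs model, Qiao and Sun [17] prove convergence of the normalized mean flows at a fixed noise level. The following bound concerns the unnormalized flows and holds at every noise level. Let $\Delta$ be the largest absolute value of a minor of $\Theta$ with a row of ones appended.

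**Theorem 3.** *Let $\tau_e(y)=a_e+b_ey$ with $b_e\ge0$. There is an absolute constant $C_1$ such that, for all $N\ge1$, all $\omega>0$ and all such costs, the stationary mean of the logit dynamics satisfies*

$$\|\mathbb EX-x^\omega\|_\infty\le C_1\,m\,(m+|E|)\,\Delta .$$

**Proof.** We first find the exact stationary law. Take Rosenthal's potential [18] in the form

$$\Phi(X)=\sum_e\sum_{j=0}^{y_e-1}\tau_e(j)=\sum_e\Big[\Big(a_e-\frac{b_e}2\Big)y_e+\frac{b_ey_e^2}2\Big],$$

so that $\Phi(X+e_q)=\Phi(X)+G_q(X)$. Write $X!=\prod_qX_q!$ and put $\pi(X)\propto\Sigma(X)e^{-\Phi(X)/\omega}/X!$.

Let $Y$ be a state with $N+1$ drivers, and let $q\ne q'$. Under $\pi$, the probability flux from $Y-e_q$ to $Y-e_{q'}$ is proportional to $Y_qY_{q'}e^{-\Phi(Y)/\omega}/Y!$. This is symmetric in $q$ and $q'$, so $\pi$ is the stationary law.

Equivalently, draw a state $Y$ with $N+1$ drivers with probability proportional to $e^{-\Phi(Y)/\omega}/Y!$, and delete a uniformly chosen driver. Hence

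$$\mathbb EX=\frac N{N+1}\,\mathbb EY,\qquad\|\mathbb EX-\mathbb EY\|_\infty\le1. \tag{20}$$

Next we obtain the law of $Y$ as a limit of laws (1). Give route $q$ the weight $\exp\big(-\sum_{e\in q}(a_e-b_e/2)/\omega\big)$. Fix an integer $K\ge1$. For each link with $b_e>0$, add an auxiliary cell with weight $M_e=\lceil K^2\omega/b_e\rceil$ and occupancy $M_e+Ky_e$. The lattice is

$$\Lambda_K=\Big\{(v,K\Theta_+v):\ v\in\mathbb Z^m,\ \sum_qv_q=0\Big\},$$

where $\Theta_+$ consists of the rows of $\Theta$ with $b_e>0$. It has rank $m-1$ and at most $2^{m+|E|}$ circuits.

The route part $v$ of a circuit is a primitive integer vector. It is determined up to sign by $\sum_qv_q=0$ and by some of the equations $v_q=0$ and $(\Theta v)_e=0$. By Cramer's rule, $\|v\|_\infty\le\Delta$ for every $K$. So Theorem 1 bounds the systematic error in the route coordinates by $C_0m(2m+|E|)\Delta$, independently of $K$.

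Let $K\to\infty$ with everything else fixed. Up to constants, an auxiliary cell contributes to (1) the factor

$$\prod_{j=1}^{Ky_e}\Big(1+\frac j{M_e}\Big)^{-1}\to e^{-b_ey_e^2/(2\omega)},$$

and to (2) the term

$$(M_e+Ky_e)\ln\Big(1+\frac{Ky_e}{M_e}\Big)-Ky_e\to\frac{b_ey_e^2}{2\omega}.$$

The convergence is uniform for $0\le y_e\le N+1$. So the means converge to $\mathbb EY$. The minimizers converge to the minimizer $x'$ of (19) with $N+1$ drivers and link costs $\tau_e(y-\frac12)$. Therefore

$$\|\mathbb EY-x'\|_\infty\le C_0\,m\,(2m+|E|)\,\Delta. \tag{21}$$

It remains to compare $x'$ with $x^\omega$. Both vectors are positive. Let $y'=\Theta x'$ and $y^\omega=\Theta x^\omega$. The vector $u=(x'-x^\omega,\ y'-y^\omega,\ 1)$ lies in the span of the lattice $\{(v,\Theta v,\sum_qv_q):\ v\in\mathbb Z^m\}$.

Suppose $\alpha(u)>1$, and take a circuit of this lattice attaining $\alpha(u)$. Its last coordinate must be zero, so its route part $v$ is a feasible direction in both problems. Subtracting the two optimality conditions gives

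$$\omega\sum_qv_q\ln\frac{x'_q}{x^\omega_q}+\sum_eb_e(\Theta v)_e\Big(y'_e-y^\omega_e-\frac12\Big)=0 .$$

The first sum is positive. Every term of the second is nonnegative: if $(\Theta v)_e\ne0$, then $y'_e-y_e^\omega$ has the same sign and modulus greater than 1. This contradiction shows that $\alpha(u)\le1$.

By (3) and Cramer's rule, $\|x'-x^\omega\|_\infty\le m\Delta$. Together with (20) and (21), this proves the theorem. ●

As $\omega\to0+$, the point $x^\omega$ converges to the Nash–Wardrop equilibrium $\hat x$ of maximal entropy (see the Corollary in Section 3 of [1]). The Bar-Gera hypothesis [19] asserts that this is the equilibrium that occurs. The justification in [1] lets the number of drivers grow first. For affine costs, Theorem 3 gives a statement about mean flows at every population size.

**Corollary 2.** *Under the assumptions of Theorem 3, for every fixed $N$,*

$$\limsup_{\omega\to0+}\|\mathbb EX-\hat x\|_\infty\le C_1\,m\,(m+|E|)\,\Delta .$$

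The proof of Theorem 3 relies on the fact that the bound in Theorem 1 does not change when a coordinate of the lattice is multiplied by $K$. We do not know whether a bound uniform in $N$ and $\omega$ also holds for polynomial link costs.

## LIST OF CITED LITERATURE

1. *Gasnikov A.V., Gasnikova E.V., Mendel M.A., Chepurchenko K.V.* Evolutionary derivations of the entropy model for calculating the correspondence matrix // arXiv preprint, August 2015. [in Russian]
2. *Wilson A.G.* Entropy in urban and regional modelling. London: Pion, 1970.
3. *Cook W., Gerards A.M.H., Schrijver A., Tardos É.* Sensitivity theorems in integer linear programming // Math. Programming. 1986. V. 34. P. 251–264.
4. *Hochbaum D.S., Shanthikumar J.G.* Convex separable optimization is not much harder than linear optimization // J. ACM. 1990. V. 37. P. 843–862.
5. *Takayama N., Kuriki S., Takemura A.* A-hypergeometric distributions and Newton polytopes // arXiv:1510.02269.
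6. *Grima R.* An effective rate equation approach to reaction kinetics in small volumes // J. Chem. Phys. 2010. V. 133. 035101.
7. *Duan D., Lyu H., Powell W.* Poisson contingency tables, Gibbs permutations, and entropic optimal transport // arXiv:2610.14616.
8. *Sontag E.D.* Examples of computation of exact moment dynamics for chemical reaction networks // arXiv:1612.02393.
9. *Kou S.G., Ying Z.* Asymptotics for a 2×2 table with fixed margins // Statistica Sinica. 1996. V. 6. P. 809–829.
10. *Darroch J.N.* On the distribution of the number of successes in independent trials // Ann. Math. Statist. 1964. V. 35. P. 1317–1321.
11. *Rockafellar R.T.* The elementary vectors of a subspace of $R^N$ // Combinatorial Mathematics and its Applications. Univ. of North Carolina Press, 1969. P. 104–127.
12. *Micciancio D., Regev O.* Worst-case to average-case reductions based on Gaussian measures // SIAM J. Comput. 2007. V. 37. P. 267–302.
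13. *Călinescu G., Karloff H., Rabani Y.* Approximation algorithms for the 0-extension problem // SIAM J. Comput. 2005. V. 34. P. 358–372.
14. *Chen L.H.Y.* Poisson approximation for dependent trials // Ann. Probab. 1975. V. 3. P. 534–545.
15. *Anderson D.F., Craciun G., Kurtz T.G.* Product-form stationary distributions for deficiency zero chemical reaction networks // Bull. Math. Biol. 2010. V. 72. P. 1947–1970. arXiv:0803.3042.
16. *Sandholm W.* Population games and evolutionary dynamics. Cambridge: MIT Press, 2010.
17. *Qiao T., Sun L.* Conditional stochastic user equilibrium as a Gibbs distribution: tractable flow laws and exact path-free sampling // arXiv:2611.19565.
18. *Rosenthal R.W.* A class of games possessing pure-strategy Nash equilibria // Int. J. Game Theory. 1973. V. 2. P. 65–67.
19. *Bar-Gera H.* Origin-based algorithms for transportation network modeling. Univ. of Illinois at Chicago, 1999.
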